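# One Source-Channel Code for Several Distortion Levels over Block Erasure Channels with Fixed Block Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mahmood, Viswanathan and Du constructed second-order optimal source-channel codes for block erasure channels that depend on neither the erasure probabilities nor the target error probability. Their codes do depend on the target distortion. We show that this dependence cannot be removed. Our results hold for a fixed block size, and for memoryless sources that are either Gaussian with squared-error distortion or regular finite-alphabet sources with a finite distortion measure. First, if the erasure probabilities are bounded away from one and a code attains the Shannon limit, then even a receiver that suffers no erasures cannot obtain an asymptotically smaller distortion. Second, when the channel dispersion is positive, we determine exactly which success probabilities one encoder can attain for finitely many distortion levels and nearby, possibly nonstationary, channels on the second-order scale. It is optimal to choose one target distortion as a randomized function of the source block. In particular, no code is second-order optimal at two distinct levels on this scale.

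## I. Introduction

A common argument for joint source-channel coding (JSCC) is graceful behavior: the reconstruction should improve when the channel is better than expected and deteriorate gradually when it is worse. This is especially attractive when the channel is unknown at design time, as in a packet network whose loss rates are hidden from the application.

Mahmood, Viswanathan and Du [1] model such a network as a nonstationary block erasure channel (BLEC). For each channel blocklength $n$, source blocklength $k$ and distortion level $d$, they construct a code $U^{(d)}_{n,k}$. Under regularity conditions, this code attains the optimal normal approximation for every erasure profile and every target excess-distortion probability. They note that each code is tied to its level $d$, so their result does not provide one code that is optimal for all channels.

The natural improvement would be to drop the superscript $d$. With $(n,k)$ fixed, the code would then deliver whatever distortion the received blocks can support. A much weaker request is that it do so only within $O(n^{-1/2})$ of a nominal level. This is the range produced by the ordinary fluctuations in the number of erasures.

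We prove that even the weaker request cannot be met, and we find exactly what can be achieved instead. The block size is fixed throughout, and the source belongs to one of the two classes defined in Section II. These classes contain both source examples of [1].

### A. Related Work and Contributions

For one distortion level, the JSCC dispersion was found in [3], [4]. The nonstationary BLEC is treated in [1], and the third-order term for a Gaussian source over this channel is found in [2]. None of these results constrains one code at two levels.

Converses for two receivers originate with Ozarow [5], who introduced a noisy copy of the source as an auxiliary variable. The method was applied to Gaussian broadcasting in [6] and to a binary source with erasures in [7]. Kochman, Ordentlich and Polyanskiy [8] developed a general form. They used it to show that the expected distortion of fair bits over a binary symmetric channel with bandwidth expansion exceeds its limit by $\Omega(n^{-1/2})$. This is the earlier work closest to ours, and we follow it in treating two noise realizations as two receivers. Limits on graceful degradation for linear erasure codes appear in [10]. In the other direction, graceful improvement is possible when the block size tends to infinity [9].

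Our contributions are the following.

1. Theorem 1 determines a corner of the distortion region for broadcasting over erasure channels. If the weaker receiver attains its Shannon limit, the stronger receiver gains nothing.
2. Theorem 2 gives the exact second-order region for several distortion levels and nearby channels. The converse allows informed decoders, while achievability uses the channel-blind decoder of [1].

Both rest on Proposition 1. It shows that a code attaining the Shannon limit must behave like a digital code: a small amount of side information about the source makes almost all channel inputs predictable.

The proofs use several known ideas besides Ozarow's auxiliary variable. Revealing a few random source letters follows Montanari [16], and differentiating conditional entropies along an erasure parameter is standard in EXIT analysis [17]. One step is a variant of the strong Fano inequality of Ahlswede and Dueck [14], which we prove by transportation in the spirit of [11], [15].

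Section II gives the model and the code. Sections III and IV give the first- and second-order results, and Section V concludes. The main proofs are in Appendices A–D.

## II. Preliminaries

### A. Notation, Regularity Assumptions and Basic Definitions

Logarithms are natural, $\Phi$ is the standard normal distribution function, and $\|\cdot\|$ is the Euclidean norm. Limits are taken as $n\to\infty$, and all statements also hold along subsequences.

**Channel.** Fix the block size $m$ and let $q=2^m$. The input is $X=(X_1,\dots,X_n)$ with $X_i\in\{0,1\}^m$. Under the profile $\mathbf p=(p_1,\dots,p_n)$, which may vary with $n$, block $i$ is erased independently with probability $p_i$. Let $A$ be the set of unerased positions. The output is $Y=(A,X_A)$, and $Y_{\setminus i}$ is the output with position $i$ omitted. Define

$$L(A)=|A|\log q,\qquad C(\mathbf p)=\mathbb E L(A),\qquad V(\mathbf p)=\operatorname{Var}L(A).$$

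**Source.** The block $S=(S_1,\dots,S_k)$ is i.i.d. with law $P_S$, and $\mathsf d_k(s,z)=\frac1k\sum_j\mathsf d(s_j,z_j)$. One of the following is assumed throughout.

- **(F)** The source and reproduction alphabets are finite, $P_S$ has full support, and $\mathsf d$ takes values in $[0,\infty)$. As in [1], $d_{\min}<d<d_{\max}$ and the rate-distortion problem has a unique minimizer $P^*_{Z|S}$.
- **(G)** $P_S=\mathcal N(0,1)$, $\mathsf d(s,z)=(s-z)^2$ and $0<d<1$.

Let $R>0$ be the rate-distortion function at $d$, let $-\lambda<0$ be its slope, and let $P_Z^*$ be the optimal reproduction law. Write $\jmath$ for the $\mathsf d$-tilted information and $V_d=\operatorname{Var}\jmath(S_1)$. By [3, (15)–(17)], $\mathbb E\jmath(S_1)=R$ and

$$\frac{dP^*_{Z|S=s}}{dP_Z^*}(z)=e^{\jmath(s)-\lambda(\mathsf d(s,z)-d)},\qquad \mathbb E\,e^{\jmath(S_1)-\lambda(\mathsf d(S_1,z)-d)}\le1\ \text{ for all }z. \tag{1}$$

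Let $\rho_z$ be the probability measure proportional to $e^{\jmath(s)-\lambda\mathsf d(s,z)}P_S(ds)$. In case (G), $\rho_z=\mathcal N(z,d)$. In case (F), $\kappa:=\min_{s,z}\rho_z(s)>0$. For blocks $s,z$, define

$$\xi(s,z)=\sum_{j=1}^k\log\frac{d\rho_{z_j}}{dP_S}(s_j).$$

By (1),

$$\mathbb E\,e^{\xi(S,z)}=1,\qquad \xi(s,z)\ge\sum_j\jmath(s_j)-\lambda k\big(\mathsf d_k(s,z)-d\big). \tag{2}$$

**Codes.** An encoder is a map $X=\mathsf f(S,\omega)$ and a decoder is a map $Z=\mathsf g(Y,\omega)$. The shared randomness $\omega$ is independent of the source and the erasures. Any private randomness is included in $\omega$.

**Standard tools.** We use the following results.

- **(T1)** [11] If $\nu$ is a product measure on $n$ finite alphabets, any $\mu$ can be coupled with $\nu$ at expected Hamming distance at most $\sqrt{nD(\mu\|\nu)/2}$.
- **(T2)** [12] If $\nu=\mathcal N(b,vI)$, any $\mu$ can be coupled with $\nu$ at expected squared distance at most $2vD(\mu\|\nu)$.
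- **(T3)** [13] If $\mathbb E\|S\|^2<\infty$ and $N$ is an independent standard Gaussian vector, then $\frac{d}{dt}I(S;\sqrt tS+N)$ is half the minimum mean squared error of $S$ given $\sqrt tS+N$.
- **(T4)** (Efron–Stein [19]) $\operatorname{Var}F(A)\le\sum_ip_i(1-p_i)\,\mathbb E\big(F(A\cup\{i\})-F(A\setminus\{i\})\big)^2$.

### B. A Code with a Source-Dependent Target

For $u\in\mathbb R$, define the distortion level

$$d_n(u)=d+\frac{u\sqrt n}{\lambda k}.$$

To first order, moving from $d$ to $d_n(u)$ saves $u\sqrt n$ nats of source description.

**Definition 1.** In a *variable-target code*, the shared randomness is an i.i.d. sequence $(\bar X^{(i)},\bar Z^{(i)})_{i\ge1}$. Each $\bar X^{(i)}$ is a uniform channel input, and each $\bar Z^{(i)}\sim(P_Z^*)^{\otimes k}$ is independent of it.

- The encoder draws a target $\tau$ from a distribution that depends on $S$. It sends $\bar X^{(i)}$ for the first $i$ with $\mathsf d_k(S,\bar Z^{(i)})\le d_n(\tau)$, taking $i=1$ if there is none.
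- The decoder outputs $\bar Z^{(i)}$ for the first $i$ such that $\bar X^{(i)}$ agrees with all unerased blocks.

For $\tau\equiv0$ this is the code $U^{(d)}_{n,k}$ of [1], which builds on [18]. The Poisson arrival times are omitted because only their order matters on a BLEC.

## III. First-Order Results

For $t\in[0,1]$, we define side information $W_t$ about the source. It is generated with fresh randomness and appears only in the analysis.

- In case (F), $W_t=(T,S_T)$, where $T$ contains each $j\le k$ independently with probability $t$.
- In case (G), $W_t=\sqrt t\,S+N$, where $N\sim\mathcal N(0,I_k)$.

**Proposition 1.** *Let $k=\Theta(n)$, $kR=C(\mathbf p)+o(n)$, $b>0$ and $\varepsilon_n\to0$. Consider deterministic codes and sets $E$ of source blocks such that $\mathbb P(S\in E)\ge b$ and*

$$\mathbb P\big(\mathsf d_k(s,\mathsf g(Y))\le d+\varepsilon_n\mid S=s\big)\ge b\qquad\text{for all }s\in E.$$

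*Condition the source on $E$ and fix $\delta\in(0,1)$. Let $r^{(i)}$ be the conditional law of $X_i$ given $(Y_{\setminus i},W_\delta)$. Then, for every continuous $\psi\ge0$ on the probability simplex that vanishes at the point masses,*

$$\sum_{i=1}^n(1-p_i)\,\mathbb E\,\psi(r^{(i)})=o(n). \tag{3}$$

*Proof:* See Appendix A.

**Theorem 1.** *Suppose that $p_i\le\bar p<1$ for all $i$ and $n$, and that $kR=C(\mathbf p)+o(n)$. For any sequence of codes, let $Z=\mathsf g(Y,\omega)$, and let $Z'=\mathsf g'(X,\omega)$ be any reconstruction from the whole channel input. Then, for every $\varepsilon_n\to0$ and $d'<d$,*

$$\mathbb P\big(\mathsf d_k(S,Z)\le d+\varepsilon_n,\ \ \mathsf d_k(S,Z')\le d'\big)\to0. \tag{4}$$

*Proof:* See Appendix B.

### A. Discussion of Theorem 1

Suppose that the code attains the Shannon limit, in the sense that $\mathsf d_k(S,Z)\to d$ in probability. Then (4) gives $\liminf\mathbb E\,\mathsf d_k(S,Z')\ge d$. The same holds for a receiver behind any other channel, since that channel can be simulated from $X$.

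The fixed block size is essential. Pradhan, Puri and Ramchandran [9] describe a Gaussian source by a fixed number of blocks whose size tends to infinity. Any $r_0$ blocks attain the Shannon limit $d$, and any $r\ge r_0$ blocks attain the distortion $d_r$ given by

$$d_r^{-1}-1=(r/r_0)(d^{-1}-1).$$

Ozarow-type bounds see a pair of stationary BLECs through its broadcast capacity region, which merely scales with $m$. They therefore do not separate that regime from ours.

Finiteness of the distortion measure is also essential. Consider fair bits with distortion $0$ for a correct letter, $1$ for a declared erasure and $\infty$ for an error. With $m=1$ and $k=n$, uncoded transmission attains the Shannon limit at every erasure probability. This distortion measure is excluded in [1] as well.

## IV. Second-Order Results

### A. Definition of the Achievable Region

In this section the reference profile $\mathbf p$ and the source blocklength satisfy

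$$C(\mathbf p)-kR=o(\sqrt n),\qquad \frac{V(\mathbf p)}n\to\sigma_{\rm c}^2>0,\qquad\frac{kV_d}n\to\sigma_{\rm s}^2\ge0. \tag{5}$$

Since $V(\mathbf p)\le C(\mathbf p)\log q$, this forces $k=\Theta(n)$. Put $\sigma^2=\sigma_{\rm s}^2+\sigma_{\rm c}^2$.

**Definition 2.** A sequence of profiles $\mathbf p'$ is *nearby with offset $\theta$* if

$$\sum_i\frac{(p_i'-p_i)^2}{p_i(1-p_i)}=O(1),\qquad C(\mathbf p')-C(\mathbf p)=\theta\sqrt n+o(\sqrt n), \tag{6}$$

with the convention $0/0=0$.

Examples are $\mathbf p$ itself and, for a stationary channel, $p'=p-\theta/(\sqrt n\log q)$.

**Definition 3.** Fix nearby profiles $\mathbf p^1,\dots,\mathbf p^M$ with offsets $\theta_1,\dots,\theta_M$, and real numbers $u_1,\dots,u_M$. A vector $(a_1,\dots,a_M)\in[0,1]^M$ is *achievable* if there are one sequence of encoders and $M$ sequences of decoders such that

$$\liminf_{n\to\infty}\ \mathbb P_{\mathbf p^\ell}\big(\mathsf d_k(S,\mathsf g_\ell(Y,\omega))\le d_n(u_\ell)\big)\ge a_\ell,\qquad \ell=1,\dots,M.$$

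### B. Characterization of the Achievable Region

The converse compares two independent receivers of the same codeword. If one of them is nearly optimal, the other is limited by the number of blocks that the first one received.

**Proposition 2.** *Assume (5). Let $A_1,A_2$ be independent erasure patterns with nearby profiles. Let $Z_1,Z_2$ be the reconstructions made from them by arbitrary decoders of one encoder, and put $\xi_\ell=\xi(S,Z_\ell)$. For all $K,\eta>0$, the probability of the event*

$$B=\Big\{\max_{\ell=1,2}\mathsf d_k(S,Z_\ell)\le d+\tfrac K{\sqrt n},\quad \xi_1\ge L(A_1)-K\sqrt n,\quad \xi_2\ge L(A_1)+\eta\sqrt n\Big\}$$

*tends to zero uniformly over all codes.*

*Proof:* See Appendix C.

**Theorem 2.** *Assume (5). The vector $(a_1,\dots,a_M)$ is achievable if and only if there are random variables $G_{\rm s}\sim\mathcal N(0,\sigma_{\rm s}^2)$, $G_{\rm c}\sim\mathcal N(0,\sigma_{\rm c}^2)$ and $\tau\in\{u_1,\dots,u_M\}$, with $G_{\rm c}$ independent of $(G_{\rm s},\tau)$, such that*

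$$a_\ell\le\mathbb P\big(G_{\rm s}+G_{\rm c}-\theta_\ell\le\tau\le u_\ell\big),\qquad\ell=1,\dots,M. \tag{7}$$

*Every achievable vector is attained by variable-target codes, with one channel-blind decoder for all $\ell$.*

*Proof:* See Appendix D.

### C. Discussion of Theorem 2

In (7), $G_{\rm s}$ measures how hard the source block is to describe, and $G_{\rm c}$ measures the excess of erasures. A perfectly graceful code would deliver the level $G_{\rm s}+G_{\rm c}-\theta$. The theorem says that nothing beats committing to a level $\tau$ before the erasures occur.

For $M=1$, the best success probability is $\Phi((\theta_1+u_1)/\sigma)$. This is the normal approximation of [1], [3]. Attaining it leaves no freedom at other levels.

**Corollary 1.** *Assume (5), and suppose that a sequence of codes attains $\Phi((\theta_1+u_1)/\sigma)$ at level $d_n(u_1)$ on a nearby profile with offset $\theta_1$. Use the same encoders, with any decoders, on any nearby profile with offset $\theta$. Then*

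$$\limsup_{n\to\infty}\mathbb P\big(\mathsf d_k(S,Z)\le d_n(u)\big)\le\begin{cases}0,&u<u_1,\\ \Phi\big((\theta+u_1)/\sigma\big),&u\ge u_1.\end{cases}$$

*Proof:* Apply Theorem 2 along a subsequence attaining the limit superior. For $\ell=1$, the right side of (7) is

$$\mathbb E\big[\mathbf 1\{\tau\le u_1\}\,\Phi\big((\theta_1+\tau-G_{\rm s})/\sigma_{\rm c}\big)\big].$$

This is strictly smaller than $\Phi((\theta_1+u_1)/\sigma)$ unless $\tau=u_1$ almost surely. Substitute $\tau=u_1$ in the second constraint. ∎

The code $U^{(d)}_{n,k}$ meets these bounds with $u_1=0$. Hence a code that matches it at its design level on one nearby channel cannot improve on it at any level $d_n(u)$ on any nearby channel.

**Corollary 2.** *Assume (5), and consider two levels $u_1<u_2$ on the single channel $\mathbf p$.*

*(a) If $\sigma_{\rm s}>0$, the achievable pairs are those dominated, for some $t\in[-\infty,\infty]$, by*

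$$a_1=\mathbb P(G_{\rm s}\le t,\ G_{\rm s}+G_{\rm c}\le u_1),\qquad a_2=a_1+\mathbb P(G_{\rm s}>t,\ G_{\rm s}+G_{\rm c}\le u_2).$$

*If $\sigma_{\rm s}=0$, this curve is replaced by the segment from $(0,\Phi(u_2/\sigma))$ to $(\Phi(u_1/\sigma),\Phi(u_1/\sigma))$.*

*(b) For every $\Delta\ge0$ there are $u_1<u_2$ for which the pair $a_\ell=\Phi((u_\ell-\Delta)/\sigma)$ is not achievable.*

*Proof:* Put $w(g)=\mathbb P(\tau=u_1\mid G_{\rm s}=g)$ and $F_\ell(g)=\Phi((u_\ell-g)/\sigma_{\rm c})$. Then (7) reads

$$a_1\le\mathbb E[wF_1],\qquad a_2\le\mathbb E F_2-\mathbb E[w(F_2-F_1)].$$

The ratio $F_2/F_1$ is increasing because $\Phi$ is log-concave. For $\sigma_{\rm s}>0$, the Neyman–Pearson lemma therefore shows that $w=\mathbf 1\{g\le t\}$ is optimal. For $\sigma_{\rm s}=0$, $w$ is a constant. This proves (a).

For (b), take $u_1=\Delta$. Then $a_1=1/2$ forces $\mathbb P(\tau=u_1)\ge1/2$, so $\mathbb P(\tau=u_1,\,G_{\rm s}\ge-\sigma_{\rm s})\ge1/3$. Hence

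$$1-a_2\ge\tfrac13\Phi\big(-(\Delta+\sigma_{\rm s})/\sigma_{\rm c}\big),$$

which fails for large $u_2$. ∎

Thus no back-off of $\Delta\sqrt n$ nats, with $\Delta$ constant, makes one code adequate at all levels $d_n(u)$. By comparison, not knowing the erasure probabilities costs only $O(\log n)$ nats [1].

## V. Conclusion and Future Directions

For fixed block size and sources of type (F) or (G), the universality in [1] cannot be extended to the distortion level. The whole second-order trade-off is attained by letting the encoder of [1] choose its target from the source block.

Our converses are asymptotic and are not uniform in $m$ or $\kappa$. They do not rule out useful graceful behavior at short blocklengths or at a fixed distance from the Shannon limit. We have not treated the other general-alphabet sources allowed in [1]. It also remains open how fast $m$ must grow with $n$ before the region in Theorem 2 changes.

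## Appendix A: Proof of Proposition 1

Throughout this appendix, $S$ is conditioned on $E$. Its density with respect to $P_S^{\otimes k}$ is $\mathbf 1_E/P_S^{\otimes k}(E)\le1/b$. By the Cauchy–Schwarz inequality,

$$\mathbb E\sum_j\jmath(S_j)=kR+O(\sqrt k),\qquad\text{and in case (G)}\quad\mathbb E\|S\|^2=k+O(\sqrt k). \tag{8}$$

Since $A$ is independent of $S$,

$$I(S;Y)=H(X_A|A)\le C(\mathbf p)=kR+o(n). \tag{9}$$

We will approximate the posterior of $S$ by a product measure. A sample from this measure nearly determines $X_A$, yet it cannot resolve a single uncertain input. Hence few inputs can be uncertain.

**Step 1: A nearby output that always succeeds.** Given $S=s$, let $A^\circ$ have the law of $A$ conditioned on $\mathsf d_k(s,\mathsf g(Y))\le d+\varepsilon_n$. Its divergence from the law of $A$ is at most $\log(1/b)$. By (T1), it can be coupled with $A$ so that the two sets differ in $O(\sqrt n)$ positions on average. Put $Y^\circ=(A^\circ,X_{A^\circ})$ and $Z=\mathsf g(Y^\circ)$. Fano's inequality, applied position by position, gives

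$$H(Y^\circ|Y)=o(n),\qquad\text{while}\qquad\mathsf d_k(S,Z)\le d+\varepsilon_n\ \text{ almost surely}. \tag{10}$$

**Step 2: The posterior is nearly a product.** For each $t$ we define a vector $\hat s$ and a product measure $\mu$, both functions of $(Y,W_t)$. We show that $\mathcal D(t):=\mathbb E\,D(P_{S|Y,W_t}\|\mu)$ satisfies

$$\int_0^1\mathcal D(t)\,dt=o(n). \tag{11}$$

*Case (G).* Let $\hat s=\mathbb E[S|Y,W_t]$, $v_t=d/(1+td)$ and $\mu=\mathcal N(\hat s,v_tI)$. By (10) and the Gaussian maximum-entropy bound for $W_t-\sqrt tZ$,

$$I(S;W_t|Y)\le H(Y^\circ|Y)+I(S;W_t|Y,Y^\circ)\le\tfrac k2\log(1+td)+o(n), \tag{12}$$

uniformly in $t$. By (8), $h(S)=\frac k2\log(2\pi e)+o(n)$. Subtracting (9) and (12), with $R=\frac12\log\frac1d$, gives

$$h(S|Y,W_t)\ge\tfrac k2\log(2\pi ev_t)-o(n).$$

Since $\mathcal D(t)=\frac k2\log(2\pi v_t)+\mathbb E\|S-\hat s\|^2/(2v_t)-h(S|Y,W_t)$, we obtain

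$$v_t\mathcal D(t)\le\tfrac12\big(\mathbb E\|S-\hat s\|^2-kv_t\big)+o(n).$$

By (T3), the right side integrates to $I(S;W_1|Y)-\frac k2\log(1+d)+o(n)$. This is at most $o(n)$ by (12). As $v_t\ge d/2$, (11) follows.

*Case (F).* Let $\pi_j$ be the law of $S_j$ given $(Y,W_t)$, and let $\hat s=(\pi_1,\dots,\pi_k)$. Let $\tilde\pi_j$ be the Euclidean projection of $\pi_j$ onto the convex set $\mathcal K$ of distributions whose entries are all at least $\kappa$. Let $\mu$ keep $S_T$ fixed and draw the other letters independently from the $\tilde\pi_j$. Pinsker's inequality and the bound $D\le\chi^2$ give

$$\tfrac12\|\pi-\pi'\|^2\le D(\pi\|\pi'),\qquad D(\pi\|\pi')\le\|\pi-\pi'\|^2/\kappa\ \text{ if }\pi'\in\mathcal K. \tag{13}$$

Put $\Lambda=-\mathbb E\sum_j\log\rho_{Z_j}(S_j)$. By (2) and (8)–(10),

$$\Lambda=H(S)-\mathbb E\,\xi(S,Z)+O(1)\le H(S|Y)+o(n). \tag{14}$$

Let $\varphi(t)=H(S_T|Y,T)$. Differentiating this polynomial in $t$ gives $(1-t)\varphi'(t)=\mathbb E\sum_{j\notin T}H(\pi_j)$. Therefore

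$$\mathcal D(t)=\big[(1-t)\varphi'(t)-\varphi(1)+\varphi(t)\big]+\mathbb E\sum_{j\notin T}D(\pi_j\|\tilde\pi_j). \tag{15}$$

The bracket integrates to $2\int_0^1\varphi(t)\,dt-H(S|Y)$. Since $\varphi(t)\le H(Y^\circ|Y)+t\Lambda$, this is at most $o(n)$ by (10) and (14).

For the last term, let $\pi_j^\circ$ be the law of $S_j$ given $(Y,Y^\circ,W_t)$. Then $\pi_j$ is a conditional mean of $\pi_j^\circ$. The squared distance to $\mathcal K$ is convex, and $\rho_{Z_j}\in\mathcal K$. Thus (13) bounds the last term of (15) by

$$\frac2\kappa\,\mathbb E\sum_{j\notin T}D(\pi_j^\circ\|\rho_{Z_j})\le\frac2\kappa\,\mathbb E\,D\Big(P_{S|Y,Y^\circ}\,\Big\|\,\prod_j\rho_{Z_j}\Big)=\frac2\kappa\big(\Lambda-H(S|Y,Y^\circ)\big).$$

The inequality uses the chain rule and the superadditivity of divergence from a product measure. The last expression is $o(n)$ by (10) and (14). This proves (11).

**Step 3: A sample from $\mu$ nearly determines $X_A$.** Given $(Y,W_t)$, draw $\tilde S\sim\mu$. We claim that

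$$H(X_A|A,W_t,\tilde S)\le\mathcal D(t)+c_1\sqrt{2k\mathcal D(t)}, \tag{16}$$

where $c_1=\log(1/\kappa)$ in case (F) and $c_1=1$ in case (G).

Condition on $(A,W_t)$. Let $x$ range over the values of $X_A$ with conditional probability $P(x)>0$, and let $\mu_x$ and $\hat s_x$ be the corresponding density and vector. Define

$$\phi_x(s)=\log\frac{\sum_{x'}P(x')\mu_{x'}(s)}{P(x)\mu_x(s)}.$$

The left side of (16) equals $\mathbb E\,\phi_{X_A}(\tilde S)$. Also, $\mathcal D(t)$ is the conditional divergence between the laws of $(X_A,S)$ and $(X_A,\tilde S)$. Because $X_A$ is a function of $(S,A)$, the chain rule gives $\mathbb E\,\phi_{X_A}(S)\le\mathcal D(t)$. It remains to compare these two expectations.

In case (F), changing one letter outside $T$ changes $\phi_x$ by at most $2\log(1/\kappa)$. Then (T1) and Jensen's inequality give (16).

In case (G), $\phi_x$ is the logarithm of a sum of exponentials of affine functions, so it is convex. Moreover,

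$$\nabla\phi_{X_A}(\tilde S)=\big(\mathbb E[\hat s\mid A,W_t,\tilde S]-\hat s\big)/v_t.$$

The conditional mean estimates $\hat s$ at least as well as $\tilde S$ does, so $\mathbb E\|\nabla\phi_{X_A}(\tilde S)\|^2\le k/v_t$. Couple $S$ and $\tilde S$ given $(Y,W_t)$ by (T2). Convexity and the Cauchy–Schwarz inequality give

$$\mathbb E\big[\phi_{X_A}(\tilde S)-\phi_{X_A}(S)\big]\le\mathbb E\langle\nabla\phi_{X_A}(\tilde S),\tilde S-S\rangle\le\sqrt{2k\mathcal D(t)}.$$

This proves (16).

**Step 4: The sample cannot resolve a single input.** Fix $i$ and condition on $(Y_{\setminus i},W_t)$. Let $r$ be the conditional law of $X_i$. For $r_a>0$, let $\hat s_a$ and $\mu_a$ be the objects of Step 2 when position $i$ is unerased and equals $a$. Define

$$\Gamma(t)=\frac1n\sum_i(1-p_i)\,\mathbb E\sum_{a\ne a'}r_ar_{a'},\qquad \Omega(t)=\frac1n\sum_i(1-p_i)\,\mathbb E\sum_{a\ne a'}r_ar_{a'}\|\hat s_a-\hat s_{a'}\|^2.$$

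Every distribution $w$ satisfies $H(w)\ge\sum_{a\ne a'}w_aw_{a'}$. Apply this to the posterior of $X_i$ after observing $\tilde S$ on the event $i\in A$. With $\bar\mu=\sum_ar_a\mu_a$, the mean entropy of this posterior is at least

$$\sum_{a\ne a'}r_ar_{a'}\int\frac{\mu_a\mu_{a'}}{\bar\mu}\ \ge\ \sum_{a\ne a'}r_ar_{a'}\Big(\int\sqrt{\mu_a\mu_{a'}}\Big)^2\ \ge\ \sum_{a\ne a'}r_ar_{a'}e^{-D(\mu_a\|\mu_{a'})},$$

by the Cauchy–Schwarz and Jensen inequalities.

We have $D(\mu_a\|\mu_{a'})\le c_2\|\hat s_a-\hat s_{a'}\|^2$. In case (G) this holds with $c_2=1/d$. In case (F) it holds with $c_2=1/\kappa$, by (13) and because projection onto $\mathcal K$ does not increase distances.

A joint entropy is at least the sum of the entropies of each coordinate given all the others. Also, the event $i\in A$ is independent of $(S,Y_{\setminus i},W_t)$. Summing over $i$ and applying Jensen's inequality yields

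$$\tfrac1nH(X_A|A,W_t,\tilde S)\ge\Gamma(t)\exp\big(-c_2\Omega(t)/\Gamma(t)\big), \tag{17}$$

where the right side is read as zero if $\Gamma(t)=0$.

**Step 5: Choice of $t$.** In both cases,

$$\frac d{dt}I(X_i;W_t|Y_{\setminus i})\ge\frac12\,\mathbb E\sum_ar_a\Big\|\hat s_a-\sum_{a'}r_{a'}\hat s_{a'}\Big\|^2=\frac14\,\mathbb E\sum_{a\ne a'}r_ar_{a'}\|\hat s_a-\hat s_{a'}\|^2. \tag{18}$$

In case (G), equality holds. To see this, apply (T3) to both terms on the right of

$$I(X_i;W_t|Y_{\setminus i})=I(S;W_t|Y_{\setminus i})-I(S;W_t|Y_{\setminus i},X_i).$$

In case (F), $1-t$ times the derivative is the expected sum, over $j\notin T$, of the mutual information between $X_i$ and $S_j$ given the value of $(Y_{\setminus i},W_t)$. The first inequality in (13) then gives (18).

Integrating (18) gives $\int_0^1\Omega(t)\,dt\le4\log q$. By (11) and Markov's inequality, there is $t_n\in(0,\delta)$ with

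$$\Omega(t_n)\le12\delta^{-1}\log q,\qquad \mathcal D(t_n)=o(n).$$

Now (16) and (17) force $\Gamma(t_n)\to0$.

The observation $W_{t_n}$ is a degraded version of $W_\delta$, and $1-\sum_ar_a^2$ is concave in $r$. Hence $\Gamma(\delta)\le\Gamma(t_n)\to0$. Finally, for every $\epsilon>0$, compactness gives a constant $K_\epsilon$ with $\psi(r)\le\epsilon+K_\epsilon(1-\sum_ar_a^2)$ for all $r$. This proves (3). ∎

## Appendix B: Proof of Theorem 1

Suppose that the probability in (4) exceeds $2b>0$ along a subsequence. Fix $\omega$ so that this remains true. Let $E$ be the set of source blocks for which the event has conditional probability at least $b$. Then $\mathbb P(S\in E)\ge b$, and Proposition 1 applies. Since $Z'$ is now a function of $S$, we have $\mathsf d_k(S,Z')\le d'$ throughout $E$.

Condition on $E$. Taking $\psi$ to be the entropy and using $p_i\le\bar p$, we obtain

$$H(X|Y,W_\delta)\le\sum_iH(X_i|Y_{\setminus i},W_\delta)=o(n).$$

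Also $I(S;W_\delta)\le c\delta k$ for a constant $c$ independent of $\delta$. This follows from finiteness of the alphabet in case (F), and from (8) in case (G). Hence

$$H(X)=I(X;W_\delta)+I(X;Y|W_\delta)+H(X|Y,W_\delta)\le c\delta k+C(\mathbf p)+o(n).$$

Since $\delta$ is arbitrary, $H(X)\le kR+o(n)$.

Let $P(x)$ be the law of $X$ under the conditioning. By (2) and the density bound $1/b$,

$$\mathbb E\big[P(X)e^{\xi(S,Z')}\big]\le\sum_xP(x)\,\mathbb E\,e^{\xi(S,\mathsf g'(x))}\le1/b.$$

Jensen's inequality gives $\mathbb E\,\xi(S,Z')\le H(X)+\log(1/b)\le kR+o(n)$. But (2) and (8) give

$$\mathbb E\,\xi(S,Z')\ge kR+\lambda k(d-d')-O(\sqrt k).$$

This is a contradiction. ∎

## Appendix C: Proof of Proposition 2

The likelihood ratio of a nearby erasure pattern with respect to $\mathbf p$ has second moment

$$\prod_i\Big(1+\frac{(p_i'-p_i)^2}{p_i(1-p_i)}\Big)=O(1).$$

By the Cauchy–Schwarz inequality, it suffices to treat the case where both patterns have profile $\mathbf p$.

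Suppose that $\mathbb P(B)>2b>0$ along some sequence of codes, and fix $\omega$ so that this remains true. Let $E=\{s:\mathbb P(B|S=s)\ge b\}$. Then $\mathbb P(S\in E)\ge b$, and Proposition 1 applies to the first decoder. Write $\mathbb P_E$ and $\mathbb E_E$ for probability and expectation given $S\in E$. Thus $\mathbb P_E(B)\ge b$.

Fix $0<\delta\le\min\{1/4,\eta/(4K)\}$ and let $W=W_\delta$. For a fixed set $A$, let $P_A(\cdot|W)$ be the conditional law of $X_A$ given $W$ under $\mathbb P_E$. Define

$$\imath(A)=-\log P_A(X_A|W),\qquad\zeta(W,z)=\log\mathbb E\big[e^{\xi(S,z)}\,\big|\,W\big],$$

where the last expectation uses the unconditioned source. Put $\zeta_\ell=\zeta(W,Z_\ell)$.

**Step 1: $\imath(A)$ hardly depends on $A$.** The increment $\imath(A\cup\{i\})-\imath(A\setminus\{i\})$ equals $-\log r^{(i)}(X_i)$. Apply (T4) given $(S,W)$, and then (3) with $\psi(r)=\sum_ar_a\log^2r_a$. This gives

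$$\mathbb E_E\big(\imath(A_1)-\imath(A_2)\big)^2\le2\sum_ip_i(1-p_i)\,\mathbb E_E\,\psi(r^{(i)})=o(n). \tag{19}$$

**Step 2: Two changes of measure.** Fix $A_1=A$ and sum over the $e^{L(A)}$ values $x$ of $X_A$. By the density bound and (2),

$$\mathbb E_E\,e^{\zeta_1+\imath(A)-L(A)}\le\frac{e^{-L(A)}}b\sum_x\mathbb E\,e^{\zeta(W,\mathsf g_1(A,x))}=\frac1b.$$

Next fix $A_2=A$ and write $z_x=\mathsf g_2(A,x)$. Then

$$\mathbb E_E\,e^{\xi_2-\zeta_2-\imath(A)}\le\frac1b\,\mathbb E\sum_xP_A(x|W)\,e^{\xi(S,z_x)-\zeta(W,z_x)}=\frac1b.$$

By Markov's inequality, with $\mathbb P_E$-probability $1-o(1)$,

$$\zeta_1+\imath(A_1)\le L(A_1)+\log n,\qquad \xi_2-\zeta_2\le\imath(A_2)+\log n.$$

Add these inequalities and use (19). With $\mathbb P_E$-probability $1-o(1)$,

$$\xi_2+\zeta_1-\zeta_2\le L(A_1)+\tfrac14\eta\sqrt n. \tag{20}$$

**Step 3: The side information contributes little.** We claim that

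$$\zeta_1-\zeta_2=\alpha(\xi_1-\xi_2)+\Xi \tag{21}$$

for some constant $\alpha\in[0,\delta]$. Given $(S,A_1,A_2)$, the term $\Xi$ has mean zero, and on $B$ its variance is at most $c\delta k$ with $c$ independent of $\delta$.

In case (F), $\zeta_1-\zeta_2$ is the sum over $j\in T$ of the bounded single-letter terms of $\xi_1-\xi_2$. The claim therefore holds with $\alpha=\delta$.

In case (G), $e^{\zeta(w,z)}$ is the ratio of the densities of $\mathcal N(\sqrt\delta z,(1+\delta d)I)$ and $\mathcal N(0,(1+\delta)I)$ at $w$. Expanding the squares gives (21) with

$$\alpha=\frac{\delta d}{1+\delta d},\qquad\Xi=\frac{\sqrt\delta\,\langle N,Z_1-Z_2\rangle}{1+\delta d}.$$

On $B$ we have $\|Z_1-Z_2\|^2\le4k(d+K)$, which gives the variance bound.

On $B$, (20) and (21) imply

$$(1-\alpha)\eta\sqrt n-\alpha K\sqrt n+\Xi\le\tfrac14\eta\sqrt n,$$

and hence $\Xi\le-\frac14\eta\sqrt n$. Chebyshev's inequality now gives

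$$\mathbb P_E(B)\le\frac{16c\delta k}{\eta^2n}+o(1).$$

For small $\delta$, this contradicts $\mathbb P_E(B)\ge b$. ∎

## Appendix D: Proof of Theorem 2

Let $A_\ell$ have profile $\mathbf p^\ell$, and let $F_\ell$ be the event that decoder $\ell$ meets the level $d_n(u_\ell)$. Put

$$J_n=\frac{\sum_j\jmath(S_j)-kR}{\sqrt n},\qquad I_\ell=\frac{L(A_\ell)-kR}{\sqrt n}.$$

By (6), $V(\mathbf p^\ell)=V(\mathbf p)+O(\sqrt n)$. The central limit theorem therefore gives $J_n\Rightarrow G_{\rm s}$ and $I_\ell\Rightarrow\theta_\ell-G_{\rm c}$.

**Converse.** Fix $\eta>0$ and let $b_\ell=\mathbb P(F_\ell|S,\omega)$. Let $\tau$ be the smallest $u_\ell$ among the indices with $b_\ell\ge\eta$. If there is no such index, let $\tau=\max_\ell u_\ell$. Then

$$\mathbb P(F_\ell)\le\eta+\mathbb P(\tau\le u_\ell,\ I_\ell\ge J_n-\tau-\eta)+\mathbb P(F_\ell'), \tag{22}$$

where $F_\ell'=F_\ell\cap\{b_\ell\ge\eta,\ I_\ell<J_n-\tau-\eta\}$.

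On $F_\ell'$ there is an index $\ell'$, determined by $(S,\omega)$, with $u_{\ell'}=\tau$ and $b_{\ell'}\ge\eta$. Run decoder $\ell'$ on a fresh erasure pattern with profile $\mathbf p^{\ell'}$, and call its output $Z'$. It meets its level with conditional probability at least $\eta$. When it does, (2) gives

$$\xi(S,Z')\ge kR+\sqrt n(J_n-\tau)\ge L(A_\ell)+\eta\sqrt n,$$

$$\xi(S,Z_\ell)\ge kR+\sqrt n(J_n-u_\ell)\ge L(A_\ell)-(u_\ell-\tau)\sqrt n.$$

Both distortions are at most $d+O(n^{-1/2})$. So, for a suitable constant $K$, the event $B_{\ell\ell'}$ of Proposition 2 occurs for this pair of decoders. Consequently,

$$\mathbb P(F_\ell')\le\eta^{-1}\sum_{\ell'}\mathbb P(B_{\ell\ell'})\to0.$$

Pass to a subsequence on which $(J_n,\tau)$ converges in law to some $(G_{\rm s},\tau_\eta)$. Since $I_\ell$ is independent of $(J_n,\tau)$, (22) yields

$$a_\ell\le\eta+\mathbb E\Big[\mathbf 1\{\tau_\eta\le u_\ell\}\,\Phi\Big(\frac{\theta_\ell+\tau_\eta+\eta-G_{\rm s}}{\sigma_{\rm c}}\Big)\Big]\qquad\text{for all }\ell.$$

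The laws of $(G_{\rm s},\tau_\eta)$ on $\mathbb R\times\{u_1,\dots,u_M\}$ are tight. The integrand is bounded and continuous on this space, and is Lipschitz in $\eta$. A weak limit point as $\eta\to0$ therefore satisfies (7).

**Achievability.** Let $(G_{\rm s},\tau)$ satisfy (7). Couple $J_n$ with $G_{\rm s}$ so that $J_n-G_{\rm s}\to0$ in probability, and draw $\tau$ from its conditional law given $G_{\rm s}$. This defines the law of $\tau$ given $S$ in Definition 1.

Let

$$\varrho(s,u)=(P_Z^*)^{\otimes k}\{z:\mathsf d_k(s,z)\le d_n(u)\}.$$

Condition on $(S,\tau,A_\ell)$, and suppose that $\varrho(S,\tau)>0$. The expected number of indices before the selected one is at most $1/\varrho(S,\tau)$. Each of them agrees with the received blocks with probability $e^{-L(A_\ell)}$. So the target $d_n(\tau)$ is missed with probability at most

$$e^{-L(A_\ell)}/\varrho(S,\tau). \tag{23}$$

Fix $u$ and $\eta>0$. By the first identity in (1),

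$$\varrho(s,u)\ge\beta(s)\exp\Big(-\sum_j\jmath(s_j)+(u-\eta)\sqrt n\Big), \tag{24}$$

where $\beta(s)$ is the probability that $d_n(u-\eta)<\mathsf d_k(s,Z^*)\le d_n(u)$ under $Z^*\sim\prod_jP^*_{Z|S=s_j}$.

We now bound $\beta(S)$. Given $S$, the sum $\sum_j\mathsf d(S_j,Z_j^*)$ has independent terms and mean $kd+O_{\mathbb P}(\sqrt k)$. Its variance and its sum of centered third absolute moments, each divided by $k$, converge in probability to finite constants. The limiting variance is positive, since otherwise (1) would give $P^*_{Z|S}=P_Z^*$ and $R=0$.

The interval defining $\beta$ corresponds to an interval for this sum of length $\Theta(\sqrt k)$, located within $O(\sqrt k)$ of $kd$. The Berry–Esseen theorem therefore gives $\mathbb P(\beta(S)\ge1/n)\to1$.

Apply this to each of the finitely many values of $\tau$. By (23) and (24), the probability that the target is missed while $I_\ell\ge J_n-\tau+2\eta$ tends to zero. Hence

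$$\liminf_{n\to\infty}\mathbb P(F_\ell)\ge\mathbb P\big(G_{\rm s}+G_{\rm c}-\theta_\ell+2\eta<\tau\le u_\ell\big).$$

The code does not depend on $\eta$, and $G_{\rm c}$ has a density. Letting $\eta\to0$ shows that the code attains the right side of (7) for every $\ell$. ∎

## References

[1] A. Mahmood, H. Viswanathan and J. Du, "Lossy joint source-channel coding over unknown channels," arXiv:2606.07933, 2026.

[2] A. Mahmood, "Joint source-channel coding of Gaussian sources over block erasure channels: Nonasymptotic bounds and channel-uniform normal approximations," arXiv:2609.38725, 2026.

[3] V. Kostina and S. Verdú, "Lossy joint source-channel coding in the finite blocklength regime," *IEEE Trans. Inf. Theory*, vol. 59, 2013; arXiv:1209.1317.

[4] D. Wang, A. Ingber and Y. Kochman, "The dispersion of joint source-channel coding," arXiv:1109.6310, 2011.

[5] L. Ozarow, "On a source-coding problem with two channels and three receivers," *Bell Syst. Tech. J.*, vol. 59, 1980.

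[6] Z. Reznic, M. Feder and R. Zamir, "Distortion bounds for broadcasting with bandwidth expansion," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[7] L. Tan, A. Khisti and E. Soljanin, "Distortion bounds for broadcasting a binary source in the presence of erasures," in *Proc. Canadian Workshop Inf. Theory*, 2013.

[8] Y. Kochman, O. Ordentlich and Y. Polyanskiy, "A lower bound on the expected distortion of joint source-channel coding," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[9] S. S. Pradhan, R. Puri and K. Ramchandran, "n-channel symmetric multiple descriptions, Part I: (n,k) source-channel erasure codes," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

[10] H. Roozbehani and Y. Polyanskiy, "Graceful degradation over the BEC via non-linear codes," in *Proc. IEEE Int. Symp. Inf. Theory*, 2020.

[11] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inf. Theory*, vol. 32, 1986.

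[12] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, vol. 6, 1996.

[13] D. Guo, S. Shamai and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[14] R. Ahlswede and G. Dueck, "Every bad code has a good subcode: A local converse to the coding theorem," *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, vol. 34, 1976.

[15] Y. Polyanskiy and Y. Wu, "Wasserstein continuity of entropy and outer bounds for interference channels," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[16] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, vol. 19, 2008.

[17] C. Méasson, A. Montanari and R. Urbanke, "Maxwell construction: The hidden bridge between iterative and maximum a posteriori decoding," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

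[18] C. T. Li and V. Anantharam, "A unified framework for one-shot achievability via the Poisson matching lemma," *IEEE Trans. Inf. Theory*, vol. 67, 2021.

[19] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.
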